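# A MULTI-STEP RE-PLANNING SCHEME FOR MULTISTAGE STOCHASTIC LINEAR PROGRAMS WITH FIXED MATRICES AND ARBITRARILY DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage stochastic linear programs are usually solved on scenario trees whose size is exponential in the number $T$ of stages. We show that, at moderate accuracy, this cost can be avoided whenever the constraint matrix is deterministic. The right-hand sides and costs may follow any stochastic process that can be simulated from a given history.

Suppose that an optimal policy satisfies $0\le x\le u$ for a known $u\in\mathbb R^n$, and that the costs satisfy $\mathbb E(|c|^Tu)^2\le C^2$. We construct a randomised policy that meets all equations exactly and has expected cost within $\delta C$ of the optimum or below it. With probability $1-\delta$ it satisfies $x\ge-\varepsilon u$ in all components at once. For fixed $\varepsilon$ it needs a number of simulations and single-scenario convex programs that is quasi-polynomial in $nT/\delta$ and free of condition numbers.

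The main tool is an approximate certainty equivalence principle. Under linear equations with a fixed matrix, a re-planning rule that sees only conditional means comes within a factor $5p$ of the smallest $L^p$ norm of any policy, for every $p\ge2$ and every $T$. The order of this factor is optimal.

**Keywords:** Stochastic Programming, Scenario Aggregation, Certainty Equivalence, Complexity.
**Classification:** 90C15, 90C60, 93E20.

**1. Introduction.** A stochastic program with $T$ stages is posed on a tree with exponentially many leaves. A natural approach is to start from a coarse tree, in which groups of scenarios are replaced by their averages, and to correct the solution each time the tree is refined. Colombo and Grothey [6], extending [5], analyse such a scheme for interior point methods. They treat two stages, fixed matrices, and random right-hand sides and costs. Their guarantee needs consecutive trees to be close in relation to a condition number, and their last steps are taken on the full tree. They leave the multistage case open. There the full tree cannot be written down, so the question is whether a sequence of corrections can replace it altogether.

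We show that it can, at moderate accuracy. We keep the assumption of a fixed matrix, but assume no independence, Markov property or mixing. Our first result (Theorem 4.1) concerns problems constrained only by linear equations. At each stage we solve one deterministic problem built from the current conditional means. Its penalty remembers the largest magnitude ever planned for each variable. The resulting policy loses at most a factor $5p$ in $L^p$ norm against any policy that knows the whole distribution. In particular, if some policy respects capacities $|x_i|\le u_i$ on the $n$ variables, ours exceeds them by at most a factor $\mathcal O(\log n)$ with high probability. No rule based on conditional means achieves a better order (Theorem 4.3).

Our main result (Theorem 5.3) removes the logarithmic loss and allows sign constraints. It requires a conditional simulator, known bounds $u$ on an optimal policy, and a second-moment bound on the costs. It produces a policy of nearly optimal cost that satisfies the equations exactly and, with high probability, violates no sign constraint by more than $\varepsilon u_i$. For fixed $\varepsilon$ the work is quasi-polynomial, whatever the number of stages and the dimension of the state. If the feasible set is bounded by $u$, recourse is relatively complete and some policy stays well inside the bounds, the output can be made exactly feasible (Corollary 5.4).

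To our knowledge no subexponential bound of this kind was known. The bounds for sampled trees are exponential in $T$ [12, 15]. Those for dual dynamic programming assume stagewise independence and are exponential in the state dimension [10, 17]. The approximation scheme of [8] needs independence and a scalar state. Exponentially high accuracy is #P-hard even for two stages [9].

The closest results are those of Zhang and Jaillet [16] and of Cetin, Chen and Goldberg [4], who also allow general dependence. They run gradient methods on the implicit tree and reach a total error $\varepsilon T$ with work exponential in a power of $1/\varepsilon$. In [16] the stages are coupled through the objective, with bounded Lipschitz constants and domains. In [4] the problem is a normalised packing problem with sparse columns. These methods allow random coefficients, which we do not, and in their regime they are faster than ours. Their accuracy, however, is an average over the horizon, and small errors in a balance equation can accumulate. Controlling every constraint through their bounds takes an inverse-polynomial $\varepsilon$, and the bounds then become exponential.

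We borrow several ideas. Recursive evaluation of a policy by simulation comes from [4, 16]. Averaging over clusters preserves linear constraints, as in [6, Lemma 5.1]. Exact certainty equivalence for quadratic costs is due to Simon [14]. Potentials involving a running maximum belong to Burkholder's method [3], which [7] uses to design online algorithms. Our greedy step and our lower bound have analogues in online load balancing [1, 2]. Turning a crude solver into an accurate one follows [11, 13].

Section 2 fixes notation. Section 3 analyses the re-planning step along one scenario, and Section 4 derives the certainty equivalence principle. Section 5 presents the multi-step scheme and its complexity.

**2. Notation.** Let $\xi=(\xi_1,\dots,\xi_T)$, $T\ge1$, be a random vector with an arbitrary law. The history $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ is known at stage $t$. Each of the $n$ variables belongs to a stage $s(i)\in\{0,\dots,T\}$. We consider

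$$\min\ \mathbb E[c(\xi)^Tx(\xi)]\quad\text{s.t.}\quad Ax(\xi)=b(\xi),\quad x(\xi)\ge0\quad\text{a.s.},\tag{2.1}$$

where $A$ is deterministic and $x_i$ is a Borel function of $\xi_{[s(i)]}$. Such an $x$ is a *policy*. Inequalities are covered by slack variables.

A randomised policy may also depend on seeds, which are independent of $\xi$ and drawn before stage 0. Expectations and probabilities include the seeds. We write $\mathbb E_t$ for the expectation given $\xi_{[t]}$ and the seeds. Comparison policies, written $x^*$, are not randomised.

Throughout, $p\ge2$ and $q=p/(p-1)$. For random vectors we put

$$\|x\|=\Big(\mathbb E\sum_i|x_i|^p\Big)^{1/p},\qquad \|c\|_*=\Big(\mathbb E\sum_i|c_i|^q\Big)^{1/q}.$$

Absolute values, powers, maxima and $x^-=\max\{-x,0\}$ are taken componentwise.

DEFINITION 2.1. *A policy is* **consistent** *if $Ax=b$ a.s. and $\|x\|<\infty$. It is* **feasible** *if in addition $x\ge0$ a.s.*

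For $a,h\ge0$ and $0\le r\le p$, with $0^0=1$, we have

$$(a+h)^{p-2}\le e\,a^{p-2}+(ph)^{p-2},\qquad a^{p-r}h^r\le a^p+h^p.\tag{2.2}$$

The first follows by distinguishing whether or not $h\le a/(p-1)$.

Bounds on individual variables will be obtained by scaling. Suppose we know $u>0$ and $C>0$ with

$$\mathbb E(|c|^Tu)^2\le C^2.\tag{2.3}$$

Given $\delta\in(0,1/2]$, set

$$p=\max\{4,\ln(n/\delta)\},\qquad \kappa=\delta/e,\qquad x_i'=\frac{x_i}{e\,u_i},\qquad c_i'=\frac{c_iu_i}{C},\tag{2.4}$$

and rescale the columns of $A$ accordingly. Then $\|c'\|_*\le1$, and $|x|\le u$ implies $\|x'\|\le n^{1/p}/e\le1$. A cost error $\kappa$ in the scaled problem is an error $\delta C$ in the original one. Moreover $e^{-p}\le\delta$ and $\kappa^{1/(p-1)}\ge e^{-2}$.

**2.1. Aggregated trees.** Let $\mathcal T^{(t)}$ be the tree that branches up to stage $t$ and replaces the future of each node by its conditional mean. Thus $\mathcal T^{(0)}$ is a single scenario and $\mathcal T^{(T)}$ is the full tree. The data of $\mathcal T^{(t)}$ are the *forecasts* $\mathbb E_tb$ and $\mathbb E_tc$.

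Since $A$ is deterministic, a consistent policy $x^*$ gives a solution $y_t=\mathbb E_tx^*$ of $Ay=\mathbb E_tb$ on every one of these trees. The next lemma bounds the total movement of these solutions independently of $T$.

LEMMA 2.2. *Let $\|x^*\|<\infty$, $y_t=\mathbb E_tx^*$, $y_{-1}=0$ and $v_t=y_t-y_{t-1}$. Let $0=M_{-1}\le M_0\le\dots\le M_T$ be random vectors with $M_t$ known at stage $t$ and $\|M_T\|<\infty$. Then*

$$\sum_{t=0}^T\mathbb E\sum_iM_{t-1,i}^{p-2}v_{t,i}^2\le\|M_T\|^{p-2}\|x^*\|^2,\qquad \sum_{t=0}^T\|v_t\|^p\le2^{p-1}\|x^*\|^p.$$

*Proof.* Fix a component and drop its index. We have $\mathbb E_{t-1}v_t=0$ for $t\ge1$, and $y_{-1}=0$. Hence

$$\mathbb E[M_{t-1}^{p-2}v_t^2]=\mathbb E[M_{t-1}^{p-2}(y_t^2-y_{t-1}^2)]\le\mathbb E[M_t^{p-2}y_t^2]-\mathbb E[M_{t-1}^{p-2}y_{t-1}^2].$$

Summing over stages and components and applying Hölder's inequality gives the first bound.

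For the second, Clarkson's inequality $|a+h|^p+|a-h|^p\ge2|a|^p+2|h|^p$ and convexity give

$$|y+v|^p+|y|^p\ge2|y+v/2|^p+2^{1-p}|v|^p\ge2|y|^p+p|y|^{p-2}yv+2^{1-p}|v|^p.$$

Put $y=y_{t-1}$ and $v=v_t$. The linear term has mean zero, and the sum over $t$ telescopes. □

**3. The re-planning step.** When we pass from $\mathcal T^{(t-1)}$ to $\mathcal T^{(t)}$, the current plan must absorb the change in the forecast without altering past decisions. This is the role of the modification step in [6]. We choose the new plan using the penalty

$$U(z,M)=\begin{cases}M^p+|z|^{2p}/M^p,&|z|<M,\\ 2|z|^p,&|z|\ge M,\end{cases}$$

where $M\ge0$ records the largest magnitude planned so far. We write $U'$ for the derivative in $z$.

LEMMA 3.1. *The function $U(\cdot,M)$ is strictly convex and continuously differentiable. With $\bar M=\max\{M,|z|\}$ we have*

$$\bar M^p\le U(z,M)=U(z,\bar M)\le2\bar M^p.\tag{3.1}$$

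*If $|z|\le M$, then $|U'(z,M)|\le2pM^{p-1}$ and, for all $v$,*

$$U(z+v,M)\le U(z,M)+U'(z,M)v+2ep^2M^{p-2}v^2+2p^p|v|^p.\tag{3.2}$$

*Proof.* Both pieces are strictly convex. At $|z|=M$ both have value $2M^p$ and slope $\pm2pM^{p-1}$. This gives everything except (3.2).

The second derivative at $\zeta$ is at most $4p^2\max\{M,|\zeta|\}^{p-2}$ wherever it exists. The Taylor remainder is therefore at most $2p^2(M+|v|)^{p-2}v^2$. Now apply (2.2). □

For vectors let $\mathcal U(z,M)=\sum_iU(z_i,M_i)$.

---
**Algorithm 1** Re-planning

**Require:** A weight $\mu>0$. At stage $t$, forecasts $\hat b_t$ and $\hat c_t$, with $\hat b_T=b$ and $\hat c_T=c$.

1. Set $z_{-1}=0$ and $M_{-1}=0$.
2. For $t=0,\dots,T$, let the plan $z_t\in\mathbb R^n$ solve
$$\min\ \hat c_t^Tz+2\mu\,\mathcal U(z,M_{t-1})\quad\text{s.t.}\quad Az=\hat b_t,\quad z_i=z_{t-1,i}\ \text{ if } s(i)<t.\tag{3.3}$$
Set $M_t=\max\{M_{t-1},|z_t|\}$ and implement the stage-$t$ components of $z_t$.
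3. The resulting decision vector is $x=z_T$.
---

REMARK 1. *Problem (3.3) has the size of a single scenario. Since $U(z,M)=\min\{a+a':a\ge M^p,\ a'\ge0,\ aa'\ge|z|^{2p}\}$, it is a power cone program, to which interior point methods apply.*

The following lemma involves no probability.

LEMMA 3.2. *Let $\hat y_0,\dots,\hat y_T=x^*$ satisfy $A\hat y_t=\hat b_t$, and $\hat y_{t,i}=x_i^*$ whenever $s(i)\le t$. Put $\hat y_{-1}=0$ and $\hat v_t=\hat y_t-\hat y_{t-1}$. Then each problem (3.3) has a unique solution, and*

$$\begin{aligned}c^T(x-x^*)+2\mu\sum_iM_{T,i}^p\ \le\ &\sum_{t=1}^T(\hat c_t-\hat c_{t-1})^T(z_{t-1}-\hat y_{t-1})+2\mu\sum_{t=1}^T\nabla\mathcal U(z_{t-1},M_{t-1})^T\hat v_t\\&+4\mu\sum_{t=0}^T\sum_i\big(ep^2M_{t-1,i}^{p-2}\hat v_{t,i}^2+p^p|\hat v_{t,i}|^p\big).\end{aligned}\tag{3.4}$$

*Proof.* The vector $\hat v_t$ vanishes on the stages before $t$, so $z_{t-1}+\hat v_t$ is feasible in (3.3). The objective is strictly convex and coercive, so the minimiser exists and is unique.

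Let $\Psi_t=\hat c_t^Tz_t+2\mu\,\mathcal U(z_t,M_t)$, with $\Psi_{-1}=0$ and $\hat c_{-1}=0$. By (3.1), $\Psi_t$ is the optimal value of (3.3). Hence

$$\Psi_t\le\hat c_t^T(z_{t-1}+\hat v_t)+2\mu\,\mathcal U(z_{t-1}+\hat v_t,M_{t-1}).\tag{3.5}$$

As $|z_{t-1}|\le M_{t-1}$, inequality (3.2) gives

$$\begin{aligned}\Psi_t-\Psi_{t-1}\le\ &(\hat c_t-\hat c_{t-1})^Tz_{t-1}+\hat c_t^T\hat v_t+2\mu\nabla\mathcal U(z_{t-1},M_{t-1})^T\hat v_t\\&+4\mu\sum_i\big(ep^2M_{t-1,i}^{p-2}\hat v_{t,i}^2+p^p|\hat v_{t,i}|^p\big).\end{aligned}$$

The first and third terms vanish for $t=0$. Sum over $t$, and use $\Psi_T\ge c^Tx+2\mu\sum_iM_{T,i}^p$ together with

$$\sum_{t=0}^T\hat c_t^T\hat v_t=c^Tx^*-\sum_{t=1}^T(\hat c_t-\hat c_{t-1})^T\hat y_{t-1}.\qquad\square$$

If the inputs are random, with all $\|\hat c_t\|_*$ and $\|\hat y_t\|$ finite, then (3.1), (3.5) and Young's inequality show by induction that $\|M_t\|<\infty$. All the expectations taken below therefore exist.

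**4. Approximate certainty equivalence.** We first analyse Algorithm 1 with exact forecasts, then show that the loss is unavoidable, and finally allow sampled forecasts.

**4.1. Exact forecasts.**

THEOREM 4.1. *Let $A$ be deterministic, let $\xi$ have any law, and let $\|c\|_*<\infty$. Let $x^*$ be any consistent policy. Algorithm 1 with $\hat b_t=\mathbb E_tb$ and $\hat c_t=\mathbb E_tc$ yields a consistent policy $x$ with*

$$\mathbb Ec^Tx+\mu\|x\|^p\le\mathbb Ec^Tx^*+\mu(5p\|x^*\|)^p.$$

*In particular, $\|x\|\le5p\|x^*\|$ when $c=0$.*

*Proof.* Apply Lemma 3.2 with $\hat y_t=\mathbb E_tx^*$. The component $x_i=z_{s(i),i}$ is known at stage $s(i)$, and $Ax=\hat b_T=b$. So $x$ is a consistent policy.

Let $m=\|M_T\|$ and $R=\|x^*\|$. Each term in the first line of the right-hand side of (3.4) pairs a martingale difference with a vector known one stage earlier. These terms have mean zero. Lemma 2.2 and (2.2) then give

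$$\begin{aligned}\mathbb Ec^T(x-x^*)+2\mu m^p&\le\mu\big[4ep^2m^{p-2}R^2+2(2pR)^p\big]\\&\le\mu\big[m^p+(2\sqrt e\,pR)^p+2(2pR)^p\big]\le\mu\big[m^p+(5pR)^p\big].\end{aligned}\tag{4.1}$$

The last step uses $(2\sqrt e/5)^p+2(2/5)^p\le(4e+8)/25<1$. Finally, $\|x\|\le m$. □

COROLLARY 4.2. *Assume (2.3), let $\delta\in(0,1/2]$, and let $x^*$ be consistent with $|x^*|\le u$. From exact forecasts and $T+1$ problems (3.3) we obtain a consistent policy with $\mathbb Ec^Tx\le\mathbb Ec^Tx^*+\delta C$ that satisfies $|x|\le\mathcal O(\log(n/\delta))\,u$ with probability at least $1-\delta$.*

*Proof.* Scale as in (2.4) and take $\mu=\kappa(5p)^{-p}$. Theorem 4.1 gives the cost bound. It also gives $\mu r^p\le\kappa+1+r$ for $r=\|x\|$, so $r\le(3/\mu)^{1/(p-1)}=\mathcal O(p)$. By Markov's inequality, $\max_i|x_i|>er$ has probability at most $e^{-p}\le\delta$. □

**4.2. A matching lower bound.** Call a rule *forecast-based* if its stage-$t$ decisions are a possibly randomised function of $A$, the stage assignment and $\mathbb E_0b,\dots,\mathbb E_tb$. Here $c=0$.

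THEOREM 4.3. *For each $T\ge2$ there is a matrix $A$ with $n\le16^T$ columns that has the following property. For every forecast-based rule there is a right-hand side process for which some consistent policy has $\max_i|x_i^*|\le1$, while with probability greater than $1/2$ the rule either violates $Ax=b$ or has $\max_i|x_i|\ge T/2$.*

*Proof.* Take $4^T$ copies, indexed by $j$, of a binary tree with leaves $\ell\in\{0,1\}^T$. There is a variable $f_{j\ell t}$ at each stage $t=1,\dots,T$, and a variable $r_{j\ell}$ at stage $T$. Thus $n=(T+1)8^T\le16^T$. The equations are

$$r_{j\ell}=\sum_tf_{j\ell t},\qquad \sum_{\ell\text{ extends }h}f_{j\ell t}=b_{jh}\quad\text{for each }h\in\{0,1\}^{t-1}.$$

Fix a leaf $\lambda_j$ in each copy, and let $\xi_t$ consist of independent fair signs $\xi_{jt}$. Put $b_{jh}=2^{T-t}\xi_{jt}$ if $h$ is the prefix of $\lambda_j$ of length $t-1$. Put $b_{jh}=0$ if $h$ is not a prefix of $\lambda_j$.

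Let $f_{j\ell t}=\xi_{jt}$ on the $2^{T-t}$ leaves that first differ from $\lambda_j$ in position $t$, and let it be zero on the others. This defines a consistent policy bounded by 1.

Now draw the $\lambda_j$ independently and uniformly. The forecasts up to stage $t$ depend only on the signs up to stage $t$ and on the first $t-1$ bits of each $\lambda_j$. Let $a_{jt}$ be the average of $\sum_{t'\le t}f_{j\ell t'}$ over the leaves that share their first $t$ bits with $\lambda_j$. Then $a_{j0}=0$.

If the equations hold, the average of the same sums over the leaves sharing the first $t-1$ bits is $a_{j,t-1}+\xi_{jt}/2$. These leaves form two halves. Call the half with the larger average *heavy*, breaking ties by a fixed rule. If $\xi_{jt}=1$ and $\lambda_j$ lies in the heavy half, then $a_{jt}\ge a_{j,t-1}+1/2$.

The $t$-th bits of the $\lambda_j$ are independent of everything that determines the heavy halves at stage $t$. The events just described are therefore independent over $j$ and $t$, each with probability $1/4$. With probability $1-(1-4^{-T})^{4^T}>1/2$, all $T$ of them occur in some copy $j$. In that case either an equation fails or $r_{j\lambda_j}=a_{jT}\ge T/2$. By averaging, the same bound holds for some fixed choice of the $\lambda_j$. □

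Since $T/2\ge\frac18\log_2n$, the logarithm in Corollary 4.2 is necessary. With $p=T$ we have $\|x^*\|\le16$, while a consistent forecast-based policy has $\|x\|\ge p/3$. So the factor $5p$ in Theorem 4.1 has the right order.

**4.3. Sampled forecasts.** A *simulator* is a Borel map that takes a history $\xi_{[t]}$ and a seed, and returns a full scenario extending that history. For a random seed, the output has the conditional law of $\xi$ given $\xi_{[t]}$. In *Algorithm 1 with sample size $N$*, the forecasts at stage $t$ are averages over $N$ such scenarios, generated with independent seeds.

LEMMA 4.4. *Let $x^*$ be consistent. Let $g$ be a cost vector with $\|g\|_*<\infty$, which may depend on $\xi$ and on other seeds. Let $0<\gamma\le\min\{1/8,\mu/4\}$ and $N\ge(8(T+1)/\gamma)^p$. Algorithm 1 with cost $g$, weight $\mu$, sample size $N$ and fresh seeds yields a consistent policy $x$ with*

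$$\mathbb Eg^Tx+\frac\mu2\|x\|^p\le\mathbb Eg^Tx^*+\mu(6p\|x^*\|)^p+\gamma\|g\|_*^q.$$

*Proof.* See the Appendix.

The sample size does not depend on $A$. This is because a sample average of $b$ is the image under $A$ of the same sample average of $x^*$, so the error can be measured on $x^*$.

**5. The multi-step scheme.** We now combine a sequence of re-planning policies. Each one is rewarded for being large in those components and scenarios where its predecessors are negative.

For tolerances $\varepsilon,\kappa\in(0,1]$ define

$$\Theta=\frac{10(6p)^p}{\kappa},\qquad\mu=\frac{\varepsilon^p}{3\Theta^q},\qquad\theta=\mu\Theta,\qquad\alpha=\Big(\frac\mu p\Big)^{1/p},\qquad\eta=\frac{\alpha^2}{2ep},\tag{5.1}$$

$$K=\lceil\eta^{-1}\ln(1/\mu)\rceil,\qquad N=\lceil(8(T+1)/\mu)^p\rceil.$$

Then $\theta\le1$, $\alpha\le1$ and $\mu\le1/(8p)$. Let $\phi(x)=\sum_i(x_i^-)^p$, so that $\nabla\phi(x)=-p(x^-)^{p-1}\le0$.

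---
**Algorithm 2** Multi-step re-planning

**Require:** A simulator and the parameters (5.1). Each step uses Algorithm 1 with sample size $N$ and its own seeds.

1. Let $x^{(0)}$ be the policy of Algorithm 1 with cost $\theta c$ and weight 4.
2. For $k=1,\dots,K$:
   - put $w=(1-\eta)x^{(k-1)}$;
   - let $z^{(k)}$ be the policy of Algorithm 1 with cost $\theta c+\nabla\phi(w)$ and weight $4\mu$;
   - put $x^{(k)}=w+\eta z^{(k)}$.
3. Return $x^{(K)}$.
---

The algorithm defines policies on the whole tree, but they are never stored. Section 5.1 explains how to evaluate them.

LEMMA 5.1. *For all $w,z\in\mathbb R^n$,*

$$\phi(w+\eta z)\le(1+p\eta/4)\phi(w)+\eta\nabla\phi(w)^Tz+\eta\mu\sum_i|z_i|^p.$$

*Proof.* It suffices to treat one component. By (2.2) and the definition of $\eta$, the Taylor remainder is at most

$$\frac{p^2\eta^2z^2}{2}(w^-+\eta|z|)^{p-2}\le\frac{p\eta}4(w^-)^{p-2}(\alpha z)^2+\frac12(p\eta|z|)^p.$$

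The first term on the right is at most $\frac{p\eta}4[(w^-)^p+\alpha^p|z|^p]$. Since $p\eta\le\alpha^2\le1$, the second is at most $\frac{p\eta}2\alpha^p|z|^p$. Now use $p\alpha^p=\mu$. □

THEOREM 5.2. *Let $A$ be deterministic and $\|c\|_*\le1$, and let $x^*$ be a feasible policy with $\|x^*\|\le1$. Algorithm 2 returns a consistent randomised policy $x$ with*

$$\mathbb Ec^Tx\le\mathbb Ec^Tx^*+\kappa,\qquad\|x^-\|\le\varepsilon,\qquad\|x\|\le(3\Theta)^{1/(p-1)}.$$

*Proof.* We apply Lemma 4.4 with $\gamma=\mu$, which is admissible for both weights 4 and $4\mu$. By induction all cost vectors have finite norm and all $x^{(k)}$ are consistent. Define

$$F(x)=\theta\,\mathbb Ec^T(x-x^*)+\|x^-\|^p+\mu\|x\|^p.$$

For the initial policy, Lemma 4.4 gives $F(x^{(0)})\le4(6p)^p+\mu\le5(6p)^p$.

Consider step $k$, and write $x=x^{(k-1)}$, $z=z^{(k)}$ and $g=\theta c+\nabla\phi(w)$. Since $x^*\ge0$, we have $\mathbb Eg^Tx^*\le\theta\,\mathbb Ec^Tx^*$. Also

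$$\mu\|g\|_*^q\le2\mu\big(\theta^q+p^q\|w^-\|^p\big)\le2\mu+\frac p4\|w^-\|^p.$$

Lemma 4.4 therefore yields

$$\mathbb Eg^Tz-\theta\,\mathbb Ec^Tx^*+2\mu\|z\|^p\le5\mu(6p)^p+\frac p4\|w^-\|^p.\tag{5.2}$$

By Lemma 5.1 and the convexity of $\|\cdot\|^p$,

$$\begin{aligned}F(x^{(k)})\le\ &(1-\eta)\big[\theta\,\mathbb Ec^T(x-x^*)+\mu\|x\|^p\big]+(1+p\eta/4)\|w^-\|^p\\&+\eta\big[\mathbb Eg^Tz-\theta\,\mathbb Ec^Tx^*+2\mu\|z\|^p\big].\end{aligned}$$

After inserting (5.2), the terms in $w^-$ add up to

$$(1+p\eta/2)(1-\eta)^p\|x^-\|^p\le(1-\eta)^{p/2}\|x^-\|^p\le(1-\eta)\|x^-\|^p.$$

Hence $F(x^{(k)})\le(1-\eta)F(x^{(k-1)})+5\eta\mu(6p)^p$. As $(1-\eta)^K\le\mu$, it follows that

$$F(x^{(K)})\le10\mu(6p)^p=\kappa\theta.$$

This proves the cost bound.

Now let $x=x^{(K)}$ and $r=\|x\|$. Hölder's inequality gives $\mathbb Ec^T(x^*-x)\le1+r$, so

$$\|x^-\|^p+\mu r^p\le\mu\Theta(2+r).$$

Since $\Theta r\le\Theta^q+r^p$, we get $\|x^-\|^p\le3\mu\Theta^q=\varepsilon^p$. If $r\ge1$, the same inequality gives $r^{p-1}\le3\Theta$. If $r<1$ the last claim is trivial. □

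**5.1. Complexity analysis.** We count simulator calls and problems of the form (3.3). The remaining work is $\mathcal O(1)$ vector operations for each of these.

To evaluate $z^{(k)}$ at stage $t$, we simulate $N$ continuations of the current history. Along each we evaluate $x^{(k-1)}$ recursively, which gives the cost vector of step $k$ in that scenario. We then average and solve (3.3). Only $\xi_{[t]}$ is used, so this can be done online.

The seeds of a step are the same in all of its evaluations, so the recursion computes exactly the policy analysed above. Every scenario on which $x^{(k)}$ is evaluated has the law of $\xi$ and is independent of the seeds of steps $0,\dots,k$. Almost surely, therefore, all the problems (3.3) that arise are solvable.

Let $W_k$ be the work needed to evaluate $x^{(k)}$ along one scenario, with $W_{-1}=0$. Then

$$W_k\le W_{k-1}+(T+1)\big(1+N(1+W_{k-1})\big),$$

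and so

$$W_K\le\big(1+(T+1)(N+1)\big)^{K+1}.\tag{5.3}$$

Put $\rho=\varepsilon\kappa^{1/(p-1)}$. We have $\Theta^{1/(p-1)}=6p(60p/\kappa)^{1/(p-1)}=\mathcal O(p\kappa^{-1/(p-1)})$, and thus $1/\alpha=\mathcal O(p/\rho)$. It follows that

$$K=\mathcal O\big(p^4\rho^{-2}\log(p/\rho)\big),\qquad\log N=\mathcal O\big(p\log(T+1)+p^2\log(p/\rho)\big).\tag{5.4}$$

For fixed $p$, $\varepsilon$ and $\kappa$, the bound (5.3) is polynomial in $T$ and independent of $n$. Letting $p$ grow logarithmically controls all constraints at once and gives our main result.

THEOREM 5.3. *Consider problem (2.1) with a deterministic matrix $A$ and an arbitrary process given by a simulator. Let $u$ and $C$ satisfying (2.3) be known, and suppose some feasible policy is bounded by $u$. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $L=\ln(n(T+1)/\delta)$. Then Algorithm 2, applied after scaling, gives a randomised policy $x$ such that*

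1. *$Ax=b$ almost surely;*
2. *with probability at least $1-\delta$, $x_i\ge-\varepsilon u_i$ for all $i$;*
3. *$\mathbb Ec^Tx\le\mathbb Ec^Tx^*+\delta C$ for every feasible policy $x^*\le u$.*

*All decisions along a scenario are computed online with*

$$\exp\Big(\mathcal O\big(\varepsilon^{-2}L^6\log^2(2L/\varepsilon)\big)\Big)\tag{5.5}$$

*simulator calls and single-scenario convex programs. The implied constant is absolute.*

*Proof.* Scale as in (2.4), and apply Theorem 5.2 with tolerances $\varepsilon/e^2$ and $\kappa$. The algorithm does not depend on $x^*$, so claims 1 and 3 follow.

If claim 2 fails in a scenario, some scaled variable lies below $-\varepsilon/e$. By Markov's inequality this has probability at most $e^{-p}\le\delta$. Finally $\rho\ge\varepsilon/e^4$ and $p=\mathcal O(L)$, so (5.3) and (5.4) give (5.5). □

The remaining violation can be removed under standard structural assumptions. We say that (2.1) has *relatively complete recourse* if its rows can be grouped by stage so that two conditions hold. First, the rows of stage $t$ involve only variables and data known at stage $t$. Second, any nonnegative decisions satisfying the rows before stage $t$ can be extended by nonnegative decisions satisfying those of stage $t$.

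COROLLARY 5.4. *In the setting of Theorem 5.3, assume relatively complete recourse, and assume that every nonnegative solution of $Ax=b(\xi)$ satisfies $x\le u$. Suppose some feasible policy has $x^\circ\ge\sigma u$, where $\sigma\in(0,1]$ is known. Let $v$ be the optimal value of (2.1). Then we obtain an almost surely feasible policy with expected cost at most*

$$v+\varepsilon(\mathbb Ec^Tx^\circ-v)+\delta C.$$

*The work is bounded by (5.5) with $\varepsilon\sigma$ in place of $\varepsilon$. The policy $x^\circ$ need not be known.*

*Proof.* For any feasible $x^*$, the policy $(1-\varepsilon)x^*+\varepsilon x^\circ-\varepsilon\sigma u$ lies between 0 and $u$. It satisfies the equations with right-hand side $b-\varepsilon\sigma Au$. Apply Theorem 5.3 to this shifted problem, with tolerances $\varepsilon\sigma$ and $\delta'$, and add $\varepsilon\sigma u$ to the result. We obtain a consistent policy $x$ that is nonnegative outside an event $B$ of probability at most $\delta'$. Taking the infimum over $x^*$ gives

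$$\mathbb Ec^Tx\le v+\varepsilon(\mathbb Ec^Tx^\circ-v)+\delta'C.$$

Let $\tilde x$ follow $x$ until the first stage at which $x$ has a negative component. From that stage on, let it take the feasible extension of least Euclidean norm. Then $\tilde x$ is feasible and equals $x$ outside $B$.

By the last bound of Theorem 5.2, and since $p\ge4$, the random variable $\max_i|x_i|/u_i$ has $L^4$ norm $\mathcal O(\log(n/\delta'))$. Hölder's inequality with exponents $4,2,4$ gives

$$\mathbb E|c^T(\tilde x-x)|\le\mathbb E\Big[\mathbf 1_B\,|c|^Tu\,\big(1+\max_i|x_i|/u_i\big)\Big]=\mathcal O\big((\delta')^{1/4}\log(n/\delta')\big)\,C.$$

Take $\delta'=(\delta/n)^a$ with a sufficiently large absolute constant $a$. The two error terms then sum to at most $\delta C$, and $L$ changes only by a constant factor. □

REMARK 2. *Problem (3.3) need not be solved to optimality. A deterministic solver that returns a feasible point within $\mu/(T+1)$ of the optimal value, with $\mu$ from (5.1), adds at most $\mu$ to (3.4). The constant 5 in the proof of Theorem 5.2 absorbs this.*

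REMARK 3. *On an explicitly given tree, exact forecasts can be used, with Theorem 4.1 replacing Lemma 4.4. The scheme then consists of $K+1$ sweeps, each solving one problem (3.3) per node. If $\delta$ is smaller than every scenario probability, claim 2 of Theorem 5.3 holds in all scenarios.*

We have not tried to optimise the exponents in (5.5), and we make no claim that Algorithm 2 is practical. Algorithm 1, in contrast, solves only one deterministic problem per stage, like an ordinary rolling-horizon method. We do not know whether the guarantee of Theorem 5.3 can be reached with polynomial work for fixed $\varepsilon$.

**Appendix A.** *Proof of Lemma 4.4.* We first bound the sampling error. Let $Z_1,\dots,Z_N$ be independent copies of a real random variable $Z$. Khintchine's inequality states that, for independent fair signs $\epsilon_l$,

$$\Big\|\sum_l\epsilon_la_l\Big\|_{L^r}\le\max\{1,\sqrt{r-1}\}\Big(\sum_la_l^2\Big)^{1/2}.$$

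Together with symmetrisation it gives

$$\Big\|\frac1N\sum_lZ_l-\mathbb EZ\Big\|_{L^r}\le\frac{2\max\{1,\sqrt{r-1}\}}N\Big\|\Big(\sum_lZ_l^2\Big)^{1/2}\Big\|_{L^r}.$$

For $r=q\le2$ the right-hand side is at most $2N^{-1/p}\|Z\|_{L^q}$. For $r=p$ it is at most $2\sqrt{(p-1)/N}\,\|Z\|_{L^p}$. This is again at most $2N^{-1/p}\|Z\|_{L^p}$, because $N^{1-2/p}\ge4^{p-2}\ge p-1$. Put $\zeta=2N^{-1/p}$, so that $4(T+1)\zeta\le\gamma$.

Let $\hat y_t$ and $\hat g_t$ be the averages of $x^*$ and $g$ over the scenarios simulated at stage $t$. These scenarios extend $\xi_{[t]}$, so almost surely the $\hat y_t$ satisfy the hypotheses of Lemma 3.2. As in Theorem 4.1, $x$ is a consistent policy.

Write $R=\|x^*\|$, $G=\|g\|_*$ and $m=\|M_T\|$. Apply the sampling bound to each component, conditionally on $\xi_{[t]}$ and the other seeds. This gives

$$\|\hat y_t-\mathbb E_tx^*\|\le\zeta R,\qquad\|\hat g_t-\mathbb E_tg\|_*\le\zeta G.$$

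In particular $\|\hat v_t-v_t\|\le2\zeta R$, with $v_t$ as in Lemma 2.2. Also $\|\hat y_t\|\le R$, since each simulated scenario has the law of $\xi$.

We now take expectations of the three sums in (3.4), with $g$ in place of $c$. In the first sum, the martingale differences $\mathbb E_tg-\mathbb E_{t-1}g$ contribute zero. By Hölder's and Young's inequalities, the rest is at most

$$2T\zeta G(m+R)\le\gamma G\max\{m,R\}\le\gamma G^q+\frac\mu4(m^p+R^p).\tag{A.1}$$

In the second sum, the $v_t$ contribute zero. Lemma 3.1 gives $\|\nabla\mathcal U(z_{t-1},M_{t-1})\|_*\le2pm^{p-1}$, so the rest is at most

$$8\mu T\zeta\,m^{p-1}pR\le\frac\mu4\big(m^p+(pR)^p\big).\tag{A.2}$$

For the third sum, note that the square root and the $p$-th root of the two left-hand sides in Lemma 2.2 are seminorms in $(v_t)_t$. By the triangle and Hölder inequalities, both bounds of that lemma hold for $(\hat v_t)_t$ once $R$ is replaced by $(1+2(T+1)\zeta)R\le17R/16$. The calculation in (4.1) then bounds the third sum by

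$$\mu\big[m^p+(85pR/16)^p\big].\tag{A.3}$$

Adding (A.1)–(A.3) gives

$$\mathbb Eg^T(x-x^*)+\frac\mu2m^p\le\mu\Big[(85pR/16)^p+\frac12(pR)^p\Big]+\gamma G^q\le\mu(6pR)^p+\gamma G^q,$$

where we used $(85/96)^2+1/72<1$. Since $\|x\|\le m$, the lemma follows. □
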